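# Misclassification rates in the multipartite loglinear graph model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multipartite loglinear ($k$-$\beta$) graph model every vertex has its own affinity towards every cluster. We determine how many vertices the maximum likelihood partition puts into a wrong cluster. We assume a fixed number of clusters of linear size, bounded affinities that separate the clusters, and expected degrees of order $d\gg\ln n$. The misclassified fraction is then $O(\ln d/d)$, and no estimator has a smaller worst-case order. Maximum likelihood errs at this rate even when the graph comes from an ordinary stochastic block model. For the two-cluster planted partition model we find the exact constant, together with a transition between errors in one cluster only and errors split evenly. We also give a polynomial time algorithm with error fraction $O(d^{-1/2})$. For dense graphs its exponent is optimal under the planted clique hypothesis.

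## 1 Introduction

Community detection by likelihood methods is very accurate in the classical block models. If the expected degrees are of order $d$, the optimal fraction of misclassified vertices is exponentially small in $d$, both in the stochastic block model [1] and in its degree-corrected version with bounded corrections [2]. When $d/\ln n\to\infty$, a planted partition with well separated edge probabilities is recovered without error [3, 4].

The $k$-$\beta$ model of Csiszár et al. [5] is a heterogeneous extension of the block model. Its clusters follow the $\beta$ model [6], and its cluster pairs follow the Rasch model. Bolla and Elbanna [7] fit it by alternately reassigning the vertices and computing maximum likelihood (ML) estimates of their affinities. Since the model contains the homogeneous block model, it is remarked in [5] that fitting it will detect a block structure.

Here we ask how accurately it does so. Suppose that a vertex of a homogeneous block model is moved to a wrong cluster. Its own affinities can make up for the move completely. If $m$ vertices are moved, only the pairs among these $m$ vertices remain badly fitted. The likelihood can therefore gain by moving a set whose induced subgraph happens to be atypical. For $d/\ln n\to\infty$, and under the boundedness and separation conditions (A) and (B) of Section 2, we prove the following.

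- The ML partition misclassifies $O(n\ln d/d)$ vertices (Theorem 1).
- This order is attained in every homogeneous block model of the class. For the two-cluster planted partition model we find the constant (Theorem 2). For example, with edge probability $1/2$ within the clusters and $1/4$ between them, the number of errors divided by $\ln n$ tends to about $10.2$.
- No estimator has a smaller worst-case order, provided the constant $\delta$ defining the class is at most $1/(2k)$ (Theorem 3).
- In polynomial time one can achieve $O(n/\sqrt d)$ errors. For dense graphs and $\delta\le 1/(2k)$, the planted clique hypothesis rules out $n^a$ errors for any $a<1/2$, although $O(\ln n)$ is statistically possible (Theorem 4).

The closest earlier results concern the popularity adjusted block model of Sengupta and Chen [8], in which the probabilities factorize instead of the odds. Weak consistency is proved in [8]. Exact recovery for nondegenerate parameters is studied in [9, 10]; the rank $k^2$ assumption of [10] excludes homogeneous models. In [11], exponential error rates are derived from the problem of testing one label with the popularity parameters held fixed. Noroozi, Rimal and Pensky [12, Lemma 2 and Corollary 1] apply their least squares fit to a two-cluster homogeneous model. They obtain a lower bound on the misfit whose main term is quadratic in the number of errors, and deduce an $O(n^{3/4})$ bound on this number for dense graphs. In the loglinear model we obtain the true order, which is $\ln n$ for dense graphs, and we show that the loss of the exponential rate is unavoidable.

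Several of our tools are borrowed. A union bound over the values of a sufficient statistic is used for block models in [13]. Combining the second moment method with concentration is due to Frieze [14], and subgraphs of atypical density are studied in [15]. The nuclear norm argument follows [16], and our use of planted cliques follows the approach of [17, 18].

Section 2 introduces the model and the estimates on its blocks. Section 3 proves the upper bound for the ML partition. Section 4 treats homogeneous models, arbitrary estimators and polynomial time algorithms. Section 5 concludes.

## 2 The building blocks

### 2.1 The $k$-$\beta$ model with separated clusters

Fix $k\ge2$ and $0<\delta<1$. Let $\rho=\rho_n\in(0,1]$ and $d=n\rho$, and assume throughout that $d/\ln n\to\infty$. For a membership vector $c\in[k]^n$ and $\gamma\in\mathbb R^{n\times k}$, put
$$L(c,\gamma)_{ij}=\ln\rho+\gamma_{ic_j}+\gamma_{jc_i}.$$
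The term $\ln\rho$ only sets the scale, as it could be absorbed into $\gamma$.

The observed graph has independent adjacencies $A_{ij}$ $(i<j)$, with probabilities $p_{ij}$ and log-odds $L=L(z,\beta)$. Its clusters are $C_u=\{i:z_i=u\}$. Let $\mathcal M_n$ be the class of pairs $(z,\beta)$ satisfying the following conditions.

**(A)** $|C_u|\ge\delta n$ and $|\beta_{iu}|\le1/\delta$ for all $i,u$.

**(B)** $|(\beta_{iu}-\beta_{iv})-(\beta_{ju}-\beta_{jv})|\ge\delta$ whenever $i\in C_u$, $j\in C_v$, $u\ne v$.

Condition (B) says that members of two different clusters differ in how much they prefer one of these clusters to the other.

The symbols $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k$ and $\delta$, and on $K$ where it occurs. We take $n$ large, and *whp* means with probability tending to 1, uniformly over the models considered. By (A), $p_{ij}\asymp\rho$ and $1-p_{ij}\asymp1$.

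With $\psi(x)=\ln(1+e^x)$, the log-likelihood of an array $M$ of log-odds, normalized to vanish at $L$, is
$$\ell(M)=\sum_{i<j}\big[A_{ij}(M_{ij}-L_{ij})-\psi(M_{ij})+\psi(L_{ij})\big].$$
Let $\ell^*(c)=\sup_\gamma\ell(L(c,\gamma))$. The supremum is unrestricted, so the infinite affinities met in [7] are allowed as limits. An *ML partition* $\hat c$ is any maximizer of $\ell^*$ over $[k]^n$.

Let $m(c,c')$ be the Hamming distance minimized over permutations of the labels, and let $m(c)=m(c,z)$. The two scales of the problem are
$$m_0=\frac{\ln d}{\rho}=\frac{n\ln d}{d},\qquad N=m_0\ln d=\rho m_0^2 .$$

Put $W=A-\mathbb EA$, with zero diagonal. For independent edges with $n\max p_{ij}\lesssim d$ and $d\ge\ln n$, the spectral norm of $W$ is $O(\sqrt d)$ whp [19, Theorem 5.2]. Together with Bernstein's inequality, this shows that the event
$$\Omega:\qquad \|W\|_{\rm op}\le C\sqrt d,\qquad \max_{i,u}\Big|\sum_{j\in C_u}W_{ij}\Big|\le C\sqrt{d\ln n}=o(d)$$
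holds whp. On $\Omega$ all degrees are $O(d)$. For parameter arrays, $\|\cdot\|$ denotes the Euclidean norm of the entries.

### 2.2 The misfit of a wrong partition

**Lemma 1.** *For every $c$ there are $u\ne v$ and $t\ge\delta m(c)/k^2$ disjoint pairs $(i,j)\in C_u\times C_v$ whose vertices all have the same label under $c$. Moreover, for every $\gamma$, at least $t(t-2)/8$ vertex pairs satisfy $|L(c,\gamma)_{ij}-L_{ij}|\ge\delta/2$.*

*Proof.* For each $u$, choose a label $f(u)$ that $c$ gives to at least $\delta n/k$ vertices of $C_u$. If $f$ is not injective, the first claim follows. Otherwise $c_j\ne f(z_j)$ for at least $m(c)$ vertices. Then, for some $u\ne v$, at least $m(c)/k^2$ vertices of $C_v$ have label $f(u)$, and the first claim follows again.

Put $x_i=\beta_{iu}-\beta_{iv}$. For at least half of the $t$ pairs, $x_i-x_j$ has the same sign. For two such pairs $(i,j)$ and $(i',j')$, condition (B) gives
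$$|L_{ii'}+L_{jj'}-L_{ij'}-L_{i'j}|=|(x_i-x_j)+(x_{i'}-x_{j'})|\ge2\delta .$$
The same alternating sum vanishes for $L(c,\gamma)$, so one of the four entries differs by at least $\delta/2$. Different choices of the two pairs involve disjoint sets of entries. ∎

For an array $M$, write $\tilde p_{ij}=\psi'(M_{ij})$ and
$$h_{ij}=\big(\sqrt{\tilde p_{ij}}-\sqrt{p_{ij}}\big)^2+\big(\sqrt{1-\tilde p_{ij}}-\sqrt{1-p_{ij}}\big)^2 .$$
The function $\sqrt{\psi'}$ is increasing and has derivative $\asymp\sqrt\rho$ on $[L_{ij}-1,L_{ij}+1]$. Hence
$$h_{ij}\gtrsim\rho\min\{1,(M_{ij}-L_{ij})^2\}.\tag{1}$$

### 2.3 Estimates on the correctly classified vertices

We will set aside a set $S$ containing the misclassified vertices. Write $s=|S|$, $R=[n]\setminus S$ and $R_u=C_u\setminus S$. Call $S$ *small* if $1/\rho\le s\le nd^{-1/4}$. Call it *admissible* if, in addition, every vertex of $R$ has at most $d^{7/8}$ neighbors in $S$.

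On $\Omega$, every set of size $t\in[1/\rho,\,nd^{-1/4}/2]$ lies in an admissible set of size at most $2t$. To see this, add violating vertices one at a time. After $t$ additions we would have $2t$ vertices spanning at least $td^{7/8}$ edges. The spectral bound allows only $O(\rho t^2+t\sqrt d)=O(td^{3/4})$.

For small $S$ and $\varepsilon\in\mathbb R^{R\times k}$, let $F(\varepsilon)$ be the contribution to $\ell$ of the pairs inside $R$, at the log-odds $L_{jl}+\varepsilon_{jz_l}+\varepsilon_{lz_j}$. For $u<v$, the log-odds do not change if a constant is added to the affinities of cluster $u$ towards $v$ and subtracted from those of $v$ towards $u$. We remove this indeterminacy by working in
$$\mathcal G=\Big\{\varepsilon:\ \sum_{j\in R_u}\varepsilon_{jv}=0\ \text{ for all }u<v\Big\}.$$

Let $\varphi(t)=\sqrt{1+t^2}-1$ and $\Phi(\varepsilon)=\sum_{j,v}\varphi(\varepsilon_{jv})$. The function $\varphi$ is even and convex, and $\varphi(t)\asymp\min\{t^2,|t|\}$. It satisfies $\varphi(t+t')\le2\varphi(t)+2\varphi(t')$ and
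$$xt\le a\varphi(t)+x^2/a\qquad(a>0,\ |x|\le a).\tag{2}$$

**Lemma 2.** *For small $S$ and $\varepsilon,\zeta\in\mathcal G$ with $\|\varepsilon\|_\infty\le1$,*
$$F(\varepsilon+\zeta)\le F(\varepsilon)+\langle\nabla F(\varepsilon),\zeta\rangle-\kappa d\,\Phi(\zeta).\tag{3}$$
*Further, there is a deterministic sequence $\alpha_n\to0$ such that on $\Omega$, for every admissible $S$, the function $F$ has a unique maximizer $\varepsilon^S\in\mathcal G$, and*
$$\|\varepsilon^S\|_\infty\le\alpha_n,\qquad\|\varepsilon^S\|^2\le C/\rho.\tag{4}$$

*Proof. Step I.* If $x=\ln\rho+O(1)$, then $\psi(x+t)-\psi(x)-\psi'(x)t\gtrsim\rho\varphi(t)$. This follows from $\psi''\asymp\rho$ for $|t|\le1$, and from convexity for $|t|>1$. So (3) reduces to
$$\sum_{j<l}\varphi(\zeta_{jz_l}+\zeta_{lz_j})\gtrsim n\Phi(\zeta).$$
In a block $R_u\times R_v$ with $u<v$, Jensen's inequality gives
$$\sum_{j\in R_u,\,l\in R_v}\varphi(\zeta_{jv}+\zeta_{lu})\ge|R_u|\sum_{l\in R_v}\varphi(\zeta_{lu}).$$
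The coordinates $\zeta_{jv}$ are then controlled by summing $\varphi(\zeta_{jv})\le2\varphi(\zeta_{jv}+\zeta_{lu})+2\varphi(\zeta_{lu})$ over the block. Inside $R_u$, write
$$2\zeta_{ju}=(\zeta_{ju}+\zeta_{lu})+(\zeta_{ju}+\zeta_{l'u})-(\zeta_{lu}+\zeta_{l'u}),$$
apply $\varphi$, and sum over distinct $j,l,l'$. This proves (3).

*Step II.* The gradient $g=\nabla F(0)$ has coordinates $g_{jv}=\sum_{l\in R_v}W_{jl}$. On $\Omega$ we have $\|g\|^2\lesssim nd$, and admissibility gives $\|g\|_\infty=o(d)$. By (2) and (3), $F(\zeta)\le Cn-\kappa d\Phi(\zeta)$ on $\mathcal G$. Since $F(0)=0$, a maximizer $\varepsilon$ exists, and $\Phi(\varepsilon)\lesssim n/d$. It is also an unrestricted maximizer, so it solves the likelihood equations
$$\sum_{l\in R_v\setminus\{j\}}\big[\psi'(L_{jl}+\varepsilon_{jv}+\varepsilon_{lz_j})-p_{jl}\big]=g_{jv}=o(d).$$

Fix $t\in(0,1)$. All but $o(n)$ coordinates of $\varepsilon$ have modulus at most $t/2$. If $\varepsilon_{jv}\ge t$, then all but $o(n)$ terms on the left are at least $\kappa t\rho$, and the others are at least $-C\rho$. This is impossible, so all coordinates are below $t$. If now $\varepsilon_{jv}\le-t$, then all terms are negative, and all but $o(n)$ are at most $-\kappa t\rho$. This is impossible too.

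Thus $\|\varepsilon\|_\infty\to0$ uniformly, and $\|\varepsilon\|^2\lesssim\Phi(\varepsilon)\lesssim1/\rho$. Uniqueness follows from (3). ∎

For every small $S$ and every graph, define $\varepsilon^S$ to be the maximizer if it exists and satisfies (4), and zero otherwise. Then $\varepsilon^S$ depends only on the edges inside $R$.

## 3 The ML partition in the multipartite graph model

**Theorem 1.** *For the models in $\mathcal M_n$, whp every ML partition satisfies $m(\hat c)\le Cn\ln d/d$.*

Fitting $nk$ parameters can raise the log-likelihood by order $n$, which is far more than the differences between nearby partitions. We will show that most of this gain is common to these partitions.

Let $S$ be small or equal to $[n]$, and let $c$ agree with $z$ outside $S$. For $\gamma\in\mathbb R^{S\times k}$, let $M(\gamma)$ be the log-odds with memberships $c$, affinities $\gamma$ on $S$, and affinities $\beta+\varepsilon^S$ on $R$. Let $\ell_{S,c}(\gamma)$ be the contribution to $\ell(M(\gamma))$ of the pairs meeting $S$. Let $h_{S,c}(\gamma)$ be the sum of $h_{ij}$ over the same pairs.

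**Lemma 3.** *Whp, simultaneously for all such $S$, $c$ and $\gamma$,*
$$\ell_{S,c}(\gamma)+h_{S,c}(\gamma)\le Cs\ln d,\tag{5}$$
$$\sum_{i\in S,\,j\in R}W_{ij}\,\varepsilon^S_{jc_i}=o(s\ln d).\tag{6}$$

*Proof.* For given $s$ there are at most $(ekn/s)^s\le(ekd)^s$ pairs $(S,c)$. Fix one, and condition on the edges inside $R$. For fixed $\gamma$,
$$\mathbb E\,e^{\ell_{S,c}(\gamma)/2}=\prod(1-h_{ij}/2)\le e^{-h_{S,c}(\gamma)/2}.$$
So the left side of (5) exceeds $x$ with probability at most $e^{-x/2}$.

Let $t_{iv}$ be the number of neighbors of $i\in S$ that have label $v$ under $c$. The left side of (5) is the sum of $\langle t,\gamma\rangle$, a nonrandom function of $\gamma$, and a random term free of $\gamma$. It is bounded above. Hence, for each possible $t$, we can choose a nonrandom $\gamma_t$ that maximizes it to within 1. On $\Omega$, the array $t$ belongs to a fixed set of $(Cd)^{ks}$ values. A union bound over $s,S,c,t$ proves (5).

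The sum in (6) has conditionally independent centered terms bounded by $\alpha_n$. Its variance is $O(\rho s\|\varepsilon^S\|^2)=O(s)$. Bernstein's inequality and a union bound over $s,S,c$ bound its modulus by $Cs(\sqrt{\ln d}+\alpha_n\ln d)$. ∎

From now on we assume $\Omega$, (5) and (6). The next lemma shows that little is lost by freezing the affinities on $R$.

**Lemma 4.** *If $S$ is admissible and $c$ agrees with $z$ outside $S$, then*
$$\sup_\gamma\ell_{S,c}(\gamma)\le\ell^*(c)-F(\varepsilon^S)\le\sup_\gamma\big\{\ell_{S,c}(\gamma)+Cd^{-1/8}h_{S,c}(\gamma)\big\}+Cs .$$

*Proof.* The first inequality is immediate. Let $\Psi(\gamma)$ be the supremum of $\ell-F(\varepsilon^S)$ over the affinities $\beta+\varepsilon^S+\zeta$ on $R$, with $\zeta\in\mathcal G$, when the affinities on $S$ are $\gamma$. Then $\Psi$ is finite and concave, and $\sup\Psi=\ell^*(c)-F(\varepsilon^S)$. Write $h=h_{S,c}$ and $h_0=nd^{7/8}$.

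*Step I.* Suppose that $h(\gamma)\le h_0$. If $i\in S$ and $j,l\in R_u$, then $M_{ij}-M_{il}=O(1)$, so $\tilde p_{ij}\asymp\tilde p_{il}$. Also $\tilde p_{il}\le2p_{il}+2h_{il}$. Therefore, for every $j\in R$,
$$\sum_{i\in S}\tilde p_{ij}\lesssim\frac{sd+h(\gamma)}n\lesssim d^{7/8}.$$
The contribution of the pairs meeting $S$ is concave in $\zeta$. Its gradient at $\zeta=0$ is
$$g_{jv}=\sum_{i\in S:\,c_i=v}(A_{ij}-\tilde p_{ij}),$$
and admissibility gives $\|g\|_\infty\lesssim d^{7/8}$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{i\in S}|\tilde p_{ij}-p_{ij}|\Big)^2\le2\sum_{i\in S}(\tilde p_{ij}+p_{ij})\sum_{i\in S}h_{ij}\lesssim d^{7/8}\sum_{i\in S}h_{ij}.$$
With the spectral bound, this gives $\|g\|^2\lesssim ds+d^{7/8}h(\gamma)$. Since $\nabla F(\varepsilon^S)=0$, inequalities (3) and (2) yield
$$\Psi(\gamma)\le\ell_{S,c}(\gamma)+\sup_\zeta\{\langle g,\zeta\rangle-\kappa d\Phi(\zeta)\}\le\ell_{S,c}(\gamma)+Cs+Cd^{-1/8}h(\gamma).$$

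*Step II.* The entries of $M(0)-L$ are bounded. Hence $h(0)\lesssim sd=o(h_0)$ and $\Psi(0)\ge-Csd$. If $h(\gamma)=h_0$, then Step I and (5) give
$$\Psi(\gamma)\le Cs\ln d-h_0/2<\Psi(0).$$
If $h(\gamma)>h_0$, the segment from $0$ to $\gamma$ contains a point with $h=h_0$. Concavity then gives $\Psi(\gamma)<\Psi(0)$. So these $\gamma$ do not affect the supremum. ∎

*Proof of Theorem 1.* Let $m=m(\hat c)$, and assume that $m>m_0$. Relabel $\hat c$ so that it differs from $z$ in exactly $m$ places. We have $\ell^*(\hat c)\ge\ell^*(z)\ge0$. Lemma 1, (1) and (5) with $S=[n]$ give $\rho m^2\lesssim n\ln d$. Thus $m=o(nd^{-1/4})$, and the misclassified vertices lie in an admissible $S$ with $s\le2m$.

Inside $R$, the entries of $M(\gamma)-L$ have modulus at most $2\alpha_n<\delta/2$. So all the badly fitted pairs of Lemma 1 meet $S$, and $h_{S,\hat c}(\gamma)\gtrsim\rho m^2$ for every $\gamma$. By Lemma 4 and (5),
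$$\ell^*(\hat c)-F(\varepsilon^S)\le Cm\ln d-\kappa\rho m^2 .$$
For the partition $z$, use the true affinities on $S$. By (4) and (6),
$$\ell^*(z)-F(\varepsilon^S)\ge\sum_{i\in S,\,j\in R}W_{ij}\varepsilon^S_{jz_i}-C\rho s\|\varepsilon^S\|^2\ge-Cm\ln d .$$
Comparing the two bounds gives $m\lesssim m_0$. ∎

## 4 Applications

### 4.1 The homogeneous block model

A model is *homogeneous* if $\beta_{iv}=\Theta_{z_iv}/2$ for a symmetric $k\times k$ matrix $\Theta$, which may depend on $n$. Then $L_{ij}=\ln\rho+\Theta_{z_iz_j}$, and (B) reads $|\Theta_{uu}+\Theta_{vv}-2\Theta_{uv}|\ge2\delta$.

The *planted partition model* is the case $k=2$ with edge probability $p$ within the clusters and $q$ between them. For it, define $\Delta$, $p'$ and $q'$ by
$$\Delta=\operatorname{logit}p-\operatorname{logit}q,\qquad\operatorname{logit}p'=\operatorname{logit}p-2\Delta,\qquad\operatorname{logit}q'=\operatorname{logit}q+2\Delta .$$
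Put
$$H_p(\theta)=-\ln\big[p^{1-\theta}(p')^\theta+(1-p)^{1-\theta}(1-p')^\theta\big],$$
and define $H_q$ in the same way from $q$ and $q'$. We distinguish two cases.

- Case (a): $(p-q)(p+q-1)\le0$. Here let $H=H_p$.
- Case (b): $(p-q)(p+q-1)>0$. Here let $H=(H_p+H_q)/2$.

Let $\theta_*$ be the maximizer of $\theta H(\theta)$ on $[0,1]$.

**Theorem 2.** *(i) For the homogeneous models in $\mathcal M_n$, whp $m(\hat c)\asymp n\ln d/d$.*

*(ii) For the planted partition models in $\mathcal M_n$, whp*
$$m(\hat c)=(1+o(1))\frac{\ln d}{H(\theta_*)},\qquad\ell^*(\hat c)-\ell^*(z)=(1+o(1))\frac{\ln^2d}{2\theta_*H(\theta_*)} .$$
*Suppose also that $|p+q-1|$ is bounded away from zero. Then whp, in case (a), a fraction $1-o(1)$ of the misclassified vertices belong to one true cluster. In case (b), each true cluster contains a fraction $1/2+o(1)$ of them.*

We first reduce the likelihood to a sum over pairs of misclassified vertices. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Given $c$, put $r_i=e_{z_i}-e_{c_i}$, and let $\gamma^c$ have rows $\gamma^c_i=\Theta(e_{z_i}+r_i)/2$. Expanding the definition gives
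$$L(c,\gamma^c)_{ij}=L_{ij}-r_i^T\Theta r_j .\tag{7}$$
Thus $G(c):=\ell(L(c,\gamma^c))$ depends only on the subgraph induced by the vertices with $c_i\ne z_i$.

**Lemma 5.** *Fix $K\ge1$. For the homogeneous models in $\mathcal M_n$, whp*
$$\ell^*(c)-\ell^*(z)=G(c)+o(N)$$
*uniformly over all $c$ that differ from $z$ in at most $Km_0$ places.*

*Proof.* Enclose these places in an admissible $S$ with $s\asymp m_0$, and write $\varepsilon=\varepsilon^S$. There are $e^{O(N)}$ sets of size $O(m_0)$. By Chernoff's bound, whp each of them spans $O(N)$ edges, so $G(c)=O(N)$.

Write $\gamma=\gamma^c+\eta$ on $S$. By (7), for $i\in S$ and $j\in R$,
$$M(\gamma)_{ij}=L_{ij}+\eta_{iz_j}+\varepsilon_{jc_i}.\tag{8}$$
Put $B_{ij}(t)=\psi(L_{ij}+t)-\psi(L_{ij})-p_{ij}t$, and define
$$J(\eta)=\sum_{i\in S,\,j\in R}\big[W_{ij}\eta_{iz_j}-B_{ij}(\eta_{iz_j})\big],\qquad\mathcal K=\big\{\eta:\ \max_{i,v}\eta_{iv}\le b,\ \ d\|\eta\|^2\le N\sqrt{\ln d}\big\}.$$
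The positive constant $b$ is chosen in Step II. For given $S$, neither $J$ nor $\mathcal K$ depends on $c$.

*Step I.* We show that, uniformly on $\mathcal K$,
$$\ell_{S,c}(\gamma^c+\eta)=J(\eta)+G(c)+o(N).\tag{9}$$
For $t\le b+1$ we have $|B_{ij}'(t)|\lesssim\rho|t|$. So the contribution of the pairs between $S$ and $R$ differs from $J(\eta)$ by the sum in (6), plus a term of modulus at most
$$C\rho\big(\|\varepsilon\|_1\|\eta\|_1+s\|\varepsilon\|^2\big)\lesssim\sqrt{ds}\,\|\eta\|+s .$$
The contribution of the pairs inside $S$ differs from $G(c)$ by
$$\sum_{i,j\in S}W_{ij}\eta_{ic_j}+O(\rho s\|\eta\|_1)=O(\sqrt{ds}\,\|\eta\|).$$
On $\mathcal K$ we have $\sqrt{ds}\,\|\eta\|\lesssim N(\ln d)^{-1/4}$, which proves (9).

*Step II.* By (9), $\ell_{S,c}(\gamma^c)\ge-CN$. In view of (5), only points with $h_{S,c}=O(N)$ matter in either supremum of Lemma 4. Hence
$$\ell^*(c)=F(\varepsilon)+\sup_\eta\ell_{S,c}(\gamma^c+\eta)+o(N).$$
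We show that restricting this supremum to $\mathcal K$ costs $o(N)$. Start from an $\eta$ that attains it to within 1.

The derivative with respect to $\eta_{iv}$ is $t_{iv}-\sum_{j\ne i:\,c_j=v}\tilde p_{ij}$, with $t_{iv}$ as in Lemma 3. On $\Omega$, since $s=o(n)$,
$$t_{iv}/|R_v|\le\min\{C\rho,1-\kappa\}\le\psi'(\ln\rho+C).$$
By (8), the derivative is negative once $\eta_{iv}$ exceeds a suitable constant $b$, whatever the other coordinates are. So we may assume that all coordinates are at most $b$. From $h_{S,c}=O(N)$, (1), (4) and (8), we get
$$d\sum_{i,v}\min\{1,\eta_{iv}^2\}\lesssim N+\rho s\|\varepsilon\|^2\lesssim N .$$

Let $T=(\ln d)^{1/5}$. Only $O(N/d)$ coordinates lie below $-T$. Raise them to $-T$ one at a time. The derivative is at least $-Cde^{\eta_{iv}}$, so the total loss is $O(Ne^{-T})=o(N)$. The resulting point satisfies $d\|\eta\|^2\lesssim T^2N$, so it lies in $\mathcal K$.

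We have proved that $\ell^*(c)=F(\varepsilon)+\sup_{\mathcal K}J+G(c)+o(N)$. Subtract the same formula for $z$, with the same $S$ and with $G(z)=0$. ∎

Next we find partitions with large $G$. We consider two families $\mathcal U$ of $m$-element sets $U$.

- Family (a), in any homogeneous model: $U\subset C_1$, and its vertices receive label 2.
- Family (b), in the planted partition model: $U$ has $m/2$ vertices in each cluster, and their labels are switched.

In either family, $G=G(U)=\sum_{\{i,j\}\subset U}X_{ij}$, where
$$X_{ij}=A_{ij}\tau_{ij}-\psi(L_{ij}+\tau_{ij})+\psi(L_{ij}).$$
Here $\tau_{ij}=-r_i^T\Theta r_j$ does not depend on $U$, and $|\tau_{ij}|\asymp1$. Put $H_{ij}(\theta)=-\ln\mathbb Ee^{\theta X_{ij}}$. Then
$$\begin{aligned}H_{ij}(\theta)&=(1-\theta)\psi(L_{ij})+\theta\psi(L_{ij}+\tau_{ij})-\psi(L_{ij}+\theta\tau_{ij})\\&=\tau_{ij}^2\int_0^1w_\theta(x)\,\psi''(L_{ij}+\tau_{ij}x)\,dx,\end{aligned}\tag{10}$$
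where $w_\theta(x)=\min\{x(1-\theta),\theta(1-x)\}$. In the planted partition model, $H_{ij}$ equals $H_p$ within the clusters and $H_q$ between them.

Let $H$ be the common value of $H_{ij}$ in family (a), and $(H_p+H_q)/2$ in family (b). This agrees with the earlier notation. The function $H$ is concave, and $H(\theta)\asymp\rho\theta(1-\theta)$ by (10). So $\theta H(\theta)$ is strictly log-concave on $(0,1)$, and its unique maximizer satisfies
$$H(\theta_*)\asymp\rho,\qquad1-\theta_*\asymp1,\qquad H'(\theta_*)=-H(\theta_*)/\theta_* .\tag{11}$$
Concavity gives $0=H(1)\le H(\theta_*)+(1-\theta_*)H'(\theta_*)$, whence $\theta_*\ge1/2$. Set
$$\Gamma=\frac{\ln^2d}{2\theta_*H(\theta_*)}\asymp N .$$

**Lemma 6.** *In either family, with $m=2\lfloor\ln d/(2H(\theta_*))\rfloor$, whp $\max_{U\in\mathcal U}G(U)\ge\Gamma-o(N)$.*

*Proof. Step I.* Put $Y_{ij}=\theta_*X_{ij}+H_{ij}(\theta_*)$, and let $Y(V)$ be its sum over the pairs in $V$. Since $\mathbb Ee^{Y_{ij}}=1$, we can define a probability measure by $d\mathbb Q_U=e^{Y(U)}d\mathbb P$.

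Under $\mathbb Q_U$ the edges remain independent. For pairs in $U$, the variables $X_{ij}$ are bounded, with variance $O(\rho)$ and mean $-H_{ij}'(\theta_*)$. The mean of $Y_{ij}$ is a Kullback–Leibler divergence,
$$I_{ij}=H_{ij}(\theta_*)-\theta_*H'_{ij}(\theta_*)\ge0.$$
By (11), the mean of $G(U)$ is $\Gamma+o(N)$. Also $\sum_{j\in U\setminus\{i\}}I_{ij}\le2mH(\theta_*)\le2\ln d$ for each $i\in U$. So the mean of $Y(V)$ is at most $|V|\ln d$ for every $V\subset U$.

Fix $\xi\in(0,1)$, and let $E_U$ be the event
$$G(U)\ge\Gamma-\xi N,\qquad Y(V)\le|V|\ln d+\xi N\quad\text{for all }V\subset U .$$
By Bernstein's inequality, $\mathbb Q_U(E_U)\ge1-2^{m+1}e^{-\kappa\xi^2N}$. This tends to 1, because $m=o(N)$.

Let $Z$ be the average of $e^{Y(U)}\mathbf 1_{E_U}$ over $\mathcal U$. Then $\mathbb EZ\to1$. For $V=U\cap U'$, the sums $Y(U)$ and $Y(U')-Y(V)$ involve disjoint sets of pairs. Therefore
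$$\mathbb E\big[e^{Y(U)+Y(U')}\mathbf 1_{E_U}\big]\le d^{|V|}e^{\xi N}.$$
A uniformly chosen $U'$ contains a given $V\subset U$ with probability at most $(m/(\delta n))^{|V|}$. Hence
$$\mathbb EZ^2\le e^{\xi N}\Big(1+\frac{dm}{\delta n}\Big)^m=e^{\xi N+O(m\ln\ln d)} .$$
By the second moment inequality, for large $n$,
$$\mathbb P\big(\max_UG(U)\ge\Gamma-\xi N\big)\ge e^{-2\xi N}.\tag{12}$$

*Step II.* We use the following inequality of Klein and Rio [20]. Let $Z'$ be the maximum of finitely many sums $\sum_ef_e(A_e)$, where the $A_e$ are independent and the terms are centered and bounded by 1 in modulus. If each sum has variance at most $\sigma^2$, then
$$\mathbb P(|Z'-\mathbb EZ'|\ge x)\le2\exp\Big(-\frac{x^2}{2\sigma^2+4\mathbb EZ'+3x}\Big).$$
In our case $\mathbb EG(U)=O(N)$ does not depend on $U$, and $\operatorname{Var}G(U)=O(N)$. Since $\mathbb Ee^{G(U)}=1$, we also have $\mathbb E\max G\le\ln|\mathcal U|=O(N)$. Thus
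$$\mathbb P\big(|\max G-\mathbb E\max G|\ge xN\big)\le2e^{-\kappa x^2N}\qquad(0<x\le1).$$
For fixed $x$, compare this with (12), taking $\xi<\min\{x,\kappa x^2/2\}$. It follows that $\mathbb E\max G\ge\Gamma-2xN$ for large $n$. Since $x$ is arbitrary, a second use of concentration proves the lemma. ∎

*Proof of Theorem 2.* Choose $K$ so large that $Km_0$ exceeds both the bound of Theorem 1 and the set size in Lemma 6. Relabel $\hat c$ to be closest to $z$. Lemmas 5 and 6 give whp
$$G(\hat c)\ge\Gamma-o(N).\tag{13}$$

At most $(ekn/m)^m\le d^me^{k/\rho}$ vectors $c$ differ from $z$ in exactly $m$ places. Fix a nonrandom $\theta=\theta_n\in[0,1]$. By Markov's inequality, with probability at least $1-(Km_0+1)e^{-m_0}$, all such $c$ with $m\le Km_0$ satisfy
$$\theta G(c)-\ln\mathbb Ee^{\theta G(c)}\le m\ln d+k/\rho+m_0=m\ln d+o(N).\tag{14}$$
With $\theta=1$ and family (a), (13) and (14) give $m(\hat c)\ln d\gtrsim N$. Together with Theorem 1, this proves (i).

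For (ii), take the family with the same letter as the case, and evaluate all functions at $\theta=\theta_*$. We first compare $H_p$ and $H_q$. Let $\mu=(\operatorname{logit}p+\operatorname{logit}q)/2$, and extend $w_\theta$ by zero outside $[0,1]$. By (10),
$$H_p-H_q=4\Delta^2\int_0^\infty\big[w_\theta(\tfrac14+x)-w_\theta(\tfrac14-x)\big]\big[\psi''(\mu-2\Delta x)-\psi''(\mu+2\Delta x)\big]dx .$$
Since $\theta\ge1/2$, the first bracket is nonnegative, and it equals $2x(1-\theta)$ for $x\le1/4$. For the second bracket, use
$$\psi''(\mu-y)-\psi''(\mu+y)=4\sinh\mu\,\sinh y\;\psi''(\mu-y)\,\psi''(\mu+y),$$
$$\sinh\mu=\frac{p+q-1}{2\sqrt{pq(1-p)(1-q)}} .$$
These show that $H_p-H_q$ has the sign of $(p-q)(p+q-1)$, and that $|H_p-H_q|\gtrsim\rho|p+q-1|$.

Let $c$ misclassify $m_1$ vertices of $C_1$ and $m_2$ vertices of $C_2$, with $m=m_1+m_2\le Km_0$. Then
$$-\ln\mathbb Ee^{\theta G(c)}=\Big[\binom{m_1}2+\binom{m_2}2\Big]H_p+m_1m_2H_q=\frac{m^2}2H+D+o(N).$$
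Here $D=m_1m_2(H_q-H_p)$ in case (a), and $D=(m_1-m_2)^2(H_p-H_q)/4$ in case (b). In both cases $D\ge0$. Completing the square in (14) gives
$$\theta G(c)\le\theta\Gamma-\frac H2\Big(m-\frac{\ln d}H\Big)^2-D+o(N).$$
For $c=\hat c$, comparison with (13) forces
$$m=\frac{\ln d}{H}+o(m_0),\qquad D=o(N),\qquad G(\hat c)=\Gamma+o(N).$$
Together with Lemma 5 and the bound on $|H_p-H_q|$, these prove (ii). ∎

### 4.2 Arbitrary estimators

Identity (7) also produces different members of $\mathcal M_n$ that are hard to distinguish.

**Theorem 3.** *Let $\delta\le1/(2k)$. There is $\kappa>0$ such that every sequence of possibly randomized estimators $\tilde c$ satisfies*
$$\inf_{(z,\beta)\in\mathcal M_n}\mathbb P\big(m(\tilde c,z)\le\kappa n\ln d/d\big)\to0 .$$

*Proof.* Let $\mathbb P_0$ be the homogeneous model with clusters as equal as possible and
$$\Theta=-(\ln3)\operatorname{diag}(0,1,2,\dots,2).$$
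For $U\subset C_1$ with $|U|=o(n)$, let $c^U$ be obtained from $z$ by giving label 2 to the vertices of $U$. Let $\mathbb P_U$ be the model $(c^U,\gamma^{c^U})$. By (7), it differs from $\mathbb P_0$ only in that the odds inside $U$ are $3\rho$ instead of $\rho$.

All these models belong to $\mathcal M_n$. Condition (A) is clear. For $i\in U$ and $j$ with label $v\ne2$, the expression in (B) equals $|\Theta_{vv}-\Theta_{22}|/2=(\ln3)/2$. For the other relevant pairs it equals $|\Theta_{uu}+\Theta_{vv}|/2\ge(\ln3)/2$.

Let $U$ range over the subsets of $C_1$ of size $t=\lfloor\kappa' m_0\rfloor$. Then
$$\mathbb E_0(d\mathbb P_U/d\mathbb P_0)^2\le e^{C\rho t^2}\le d^{C\kappa't}.$$
We have $m(c^U,c^{U'})=|U\triangle U'|$. So for a fixed $c$, any two sets with $m(c,c^U)\le t/2$ share at least $t/2$ vertices. The proportion of such sets is therefore at most $2^t(t/|C_1|)^{t/2}\le d^{-t/3}$. By the Cauchy–Schwarz inequality, the average over $U$ of $\mathbb P_U(m(\tilde c,c^U)\le t/2)$ is at most $d^{(C\kappa'-1/3)t/2}$. This tends to zero if $\kappa'$ is small. ∎

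### 4.3 Polynomial time algorithms

We use the *planted clique hypothesis* in the following form. For any fixed $0<a<1/2$, no randomized polynomial time test distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a clique planted on a uniformly random set of $\lceil n^a\rceil$ vertices, with both error probabilities at most $1/3$ for all large $n$.

**Theorem 4.** *(i) There is a polynomial time algorithm which, given $k$, $\delta$, $\rho$ and the graph, returns $\tilde c$ with $m(\tilde c)\le Cn/\sqrt d$ whp over $\mathcal M_n$.*

*(ii) Let $\rho=1$, $\delta\le1/(2k)$ and $0<a<1/2$. Under the planted clique hypothesis, no randomized polynomial time algorithm achieves $m(\tilde c)\le n^a$ with probability at least $2/3$ for all models in $\mathcal M_n$ and all large $n$.*

For (i), let $X^\circ_{ij}=\beta_{iz_j}+\beta_{jz_i}$, including the unobserved diagonal $i=j$. This matrix has rank at most $2k$. For a symmetric $X$, put
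$$Q(X)_{ij}=X_{ii}+X_{jj}-2X_{ij}.$$
Then $Q(X^\circ)_{ij}=0$ if $z_i=z_j$, and $|Q(X^\circ)_{ij}|\ge2\delta$ otherwise, by (B). The algorithm estimates this matrix. Below, $\|\cdot\|_*$ is the nuclear norm, and $\lambda=C\sqrt d$ is the spectral bound in $\Omega$.

1. Over symmetric $X$ with entries in $[-2/\delta,2/\delta]$, maximize the log-likelihood of the log-odds $\ln\rho+X_{ij}$ minus $\lambda\|X\|_*$, to within 1. Call the result $\tilde X$.
2. Let $\hat X$ be a best symmetric approximation of $\tilde X$ of rank at most $2k$ in the Frobenius norm. Put $\hat Z_{ij}=\mathbf 1\{|Q(\hat X)_{ij}|<\delta\}$.
3. Choose $k$ rows of $\hat Z$ as centers, minimizing the total Hamming distance of the rows from their nearest centers. Label each vertex by its nearest center.

The first step is a convex program, and the last examines at most $n^k$ choices.

*Proof of (i).* Let $D=\tilde X-X^\circ$, and let $\Pi$ be the orthogonal projection onto the kernel of $X^\circ$. Put $D_2=\Pi D\Pi$ and $D_1=D-D_2$. Then $D_1$ has rank at most $4k$, $\|D_1\|_F\le\|D\|_F$, and
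$$\|\tilde X\|_*\ge\|X^\circ\|_*+\|D_2\|_*-\|D_1\|_* .$$
On the feasible set, $\psi''\gtrsim\rho$. Comparing the objective at $\tilde X$ and $X^\circ$ gives, on $\Omega$,
$$\kappa\rho(\|D\|_F^2-Cn)\le\tfrac12\langle W,D\rangle+\lambda(\|D_1\|_*-\|D_2\|_*)+1\le C\sqrt d\,\|D\|_F+1 .$$
The term $Cn$ accounts for the diagonal. It follows that $\|D\|_F\lesssim n/\sqrt d$.

The matrix $E=\hat X-X^\circ$ has rank at most $4k$, and $\|E\|_F\le2\|D\|_F$. Its low rank controls its diagonal:
$$\sum_i|E_{ii}|\le\|E\|_*\lesssim\frac n{\sqrt d},\qquad\sum_{i,j}|E_{ij}|\le n\|E\|_F\lesssim\frac{n^2}{\sqrt d}.$$
Hence $\hat Z$ differs from $Z=(\mathbf 1\{z_i=z_j\})$ in $\nu=O(n^2/\sqrt d)$ entries.

Taking from each true cluster the row with the fewest wrong entries gives centers of total cost at most $2\nu$. So the rows of $Z$ have total distance at most $3\nu$ from the centers assigned to them by the algorithm. By Lemma 1, there are $\gtrsim m(\tilde c)$ disjoint pairs of vertices with the same center and different true clusters. Each such pair contributes at least $2\delta n$ to that distance. Thus $m(\tilde c)\lesssim\nu/n\lesssim n/\sqrt d$. ∎

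*Proof of (ii).* Suppose that such an algorithm exists, and choose $a<a'<1/2$. Take a planted clique instance on $n_1$ vertices with clique size $\lceil n_1^{a'}\rceil$. Independently for each pair, with probability $1/2$ replace its adjacency by a fair coin. Pairs inside the clique now have edge probability $3/4$, and all other pairs have edge probability $1/2$.

Use this graph as the subgraph on $C_1$, with $n=kn_1$. Generate all other edges according to the model $\mathbb P_0$ of Section 4.2. The result has law $\mathbb P_0$ if there was no clique, and law $\mathbb P_U$ if the clique was $U$. For large $n$ we have $m(c^U,z)=|U|>2n^a$. So the test that reports a clique when $m(\tilde c,z)>n^a$ has both error probabilities at most $1/3$. This contradicts the hypothesis. ∎

## 5 Conclusions

Giving every vertex its own affinities changes what determines its membership. Near a homogeneous model, a misplaced set of vertices is revealed only by the edges inside that set. Under (A) and (B) with $\delta\le1/(2k)$, this makes $\ln d/d$ the minimax order of the misclassified fraction. Maximum likelihood attains this order, and it does no better on the homogeneous models themselves.

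Our likelihood results concern the global maximizer. They do not assert that the EM iteration of [7] reaches it. In fact, Theorems 1 and 4 show that, under the planted clique hypothesis, no polynomial time procedure finds it whp throughout the dense class with $\delta\le1/(2k)$. We have not determined the constant of Theorem 2 for general homogeneous models, nor proved that $n/\sqrt d$ is the optimal polynomial time rate for sparse graphs.
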